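\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\dK}{d_{Kol}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A short proof of the Kolmogorov bound for random ratios]
{A short proof of the Kolmogorov bound in the CLT for random ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Berry-Esseen bound of Es-Sebaiy and Alazemi for a ratio of Gaussian functionals, in terms of third and fourth cumulants. Subtracting a multiple of the numerator from the denominator reduces the problem to one element of a Wiener chaos. This element is handled by iterating a single integration by parts, so the optimal fourth moment theorem is not assumed. The constants in front of the cumulants are explicit, and a factor $T^{1/4}$ is removed. Our bound includes a term of order $T^{-1/2}$, without which the original statement is false. In the second chaos with a positive denominator, we recover the original inequality unchanged.
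\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the speed of convergence, in the Kolmogorov distance, in the central limit theorem for a ratio of two Gaussian functionals. Such ratios appear as normalized errors of drift estimators in linear stochastic differential equations, where this distance controls the coverage error of confidence intervals.

The classical tool is the inequality of Michel and Pfanzagl \cite[Lemma 1]{MP}: for random variables $Y$ and $Z>0$, a standard normal variable $\N$ and every $\eta>0$,
\begin{equation}\label{MP}
\dK\Big(\frac YZ,\N\Big):=\sup_{z\in\mathbb R}\Big|\PP\Big\{\frac YZ\le z\Big\}-\PP\{\N\le z\}\Big|
\le \dK(Y,\N)+\PP\{|Z-1|>\eta\}+\eta .
\end{equation}
When $Z$ has Gaussian fluctuations of size $T^{-1/2}$, no choice of $\eta$ gives the rate $T^{-1/2}$. Kim and Park \cite{KP} avoided this loss with a bound expressed through contractions of kernels. Later, Es-Sebaiy and Alazemi \cite{EA} considered the ratio
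\begin{equation}\label{Q}
Q_T:=\frac{\frac1\sigma(G_T-\E G_T)+\frac1{\sqrt T}(A_T+a_T)}{\frac{1}{\rho\sqrt T}\,G_T},
\qquad G_T-\E G_T=V_T+\frac{R_T}{\sqrt T},
\end{equation}
where $V_T,R_T,A_T$ belong to the $q$th Wiener chaos and $a_T\in\mathbb R$. Their main result \cite[Theorem 3.1]{EA} states that, under the assumptions recalled in Section \ref{main},
\begin{equation}\label{EA}
\dK(Q_T,\N)\le M_T+Cr_T,\qquad T>0,
\end{equation}
where, $\|\cdot\|$ being the norm of $L^2(\Omega)$,
\begin{align*}
M_T&:=\max\big(|\kappa_3(V_T/\sigma)|,\ \kappa_4(V_T/\sigma)\big),\\
r_T&:=T^{\frac14}\Big|\frac{\E G_T}{\rho\sqrt T}-1\Big|+\big|\operatorname{Var}G_T-\sigma^2\big|+\frac{\|R_T\|+\|A_T\|+|a_T|}{\sqrt T}.
\end{align*}
Their proof attaches a different chaos variable to each level $z$, estimates its variance and cumulants uniformly in $z$, and treats the levels below and above $T^{1/4}/\sigma$ separately. The same scheme is followed in \cite{E}. The proof in \cite{EA} then applies the optimal fourth moment theorem of Nourdin and Peccati \cite{NP15}, which rests on the contraction estimates of \cite{BBNP}.

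Our aim is to replace this chain of arguments by two observations.
\begin{itemize}
\item The denominator $Z$ of $Q_T$ fluctuates in the direction of its numerator $Y$. With $\varepsilon=\sigma/(\rho\sqrt T)$, the variable $Z-\varepsilon Y$ is so concentrated that the argument behind \eqref{MP}, together with Markov's inequality, gives the right rate (Lemma \ref{ratio}).
\item Inverting the one-dimensional Ornstein-Uhlenbeck operator halves the bound on the second derivative of a test function. Repeated integration by parts therefore produces a geometric series, whose sum is controlled by the fourth cumulant (Lemma \ref{chaos}).
\end{itemize}
A reader who is willing to quote \cite{NP15} as in \cite{EA}, and who does not need explicit constants, can skip the second one.

Two points in \eqref{EA} need attention. First, the inequality is false without an additional term of order $T^{-1/2}$, even if $G_T>0$; see Section \ref{necessary}. In \cite{EA} this term is lost in the variance estimate for the level-dependent variable. Our Theorem \ref{thm} includes it, in the form $\sigma/(\rho\sqrt T)$. Second, the argument of \cite{EA} places in front of $M_T$ the unspecified constant of \cite{NP15}, which is omitted from \eqref{EA}. We obtain the factor $1$ for $q\le9$, and an explicit factor depending only on $q$ otherwise; see Remarks \ref{compare} and \ref{factor}. When $q=2$ and $G_T>0$, as in all the applications in \cite{EA}, we prove \eqref{EA} exactly as stated.

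Several of our ingredients come from earlier work. Lemma \ref{ratio} combines the proof of \eqref{MP} with a monotone change of variable, as in the delta method; compare \cite[Lemma 3.7]{EC}. The comparison of cumulants at the end of the proof of Theorem \ref{thm} is as in \cite{EA}. In Lemma \ref{chaos}, the idea of solving Stein's equation more than once comes from \cite{NP15}, and the spectral treatment of the fourth cumulant from \cite{Ledoux,ACP}. The work closest to that lemma is by Mansanarez, Poly and Swan \cite{MPS}, who already avoid contractions by using resolvents of the one-dimensional Ornstein-Uhlenbeck operator. The case $m=1$ of their Theorem 1.2 gives Lemma \ref{chaos} with an unspecified constant, even in total variation. Our iteration amounts to expanding such a resolvent in a Neumann series; what it adds is brevity and an explicit constant.

The paper is organized as follows. Section \ref{prelim} lists the textbook facts that we use. Section \ref{main} contains the main result and its complete proof. In Section \ref{appl} we apply it to positive denominators in the second chaos, and we show that the additional term cannot be dropped in general.

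\section{Preliminaries}\label{prelim}

We refer to \cite[Chapter 2]{NPbook} and \cite[Chapter 1]{Nualart} for the facts on Wiener space recalled below. We work with an isonormal Gaussian process over a real separable Hilbert space $\HC$. The density and the distribution function of $\N$ are denoted by $\varphi$ and $\Phi$, and $H_p$ is the $p$th Hermite polynomial.

\medskip
\noindent$\bullet$ \textbf{Wiener chaos.} The chaoses $\HC_p$, $p\ge0$, are orthogonal in $L^2(\Omega)$. Their finite sums form an algebra $\mathcal P$ of random variables with moments of all orders. If $q\ge1$ and $F\in\HC_q$ is not zero, then $F$ has a density, and $F^2\in\HC_0\oplus\HC_2\oplus\dots\oplus\HC_{2q}$.

\medskip
\noindent$\bullet$ \textbf{Cumulants and hypercontractivity.} For a centered variable $F$, we have $\kappa_3(F)=\E F^3$ and $\kappa_4(F)=\E F^4-3(\E F^2)^2$. On $\HC_q$ one has $\|F\|_{L^4(\Omega)}\le3^{q/2}\|F\|$. By H\"older's inequality, $\kappa_3$ and $\kappa_4$ are therefore Lipschitz for $\|\cdot\|$ on bounded subsets of $\HC_q$.

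\medskip
\noindent$\bullet$ \textbf{Integration by parts.} Let $D$ be the Malliavin derivative, and let $L$ be the Ornstein-Uhlenbeck generator, which acts on $\HC_p$ as multiplication by $-p$. Then
\begin{equation}\label{ibp}
-\E[K\,LJ]=\E\langle DK,DJ\rangle_{\HC},\qquad J\in\mathcal P,\ K\in\mathbb D^{1,2}.
\end{equation}
For $F$ as in the first item, the chain rule $D\psi(F)=\psi'(F)DF$ holds when $\psi$ is Lipschitz, and also when $\psi$ is $C^1$ with a derivative of polynomial growth.

\medskip
\noindent$\bullet$ \textbf{Stein's equation.} For a bounded measurable function $g$, put $\osc g:=\sup g-\inf g$ and
\[
f_g(x):=\frac1{\varphi(x)}\int_x^\infty\big(g(y)-\E g(\N)\big)\varphi(y)\,dy,
\quad\text{so that}\quad xf_g(x)-f_g'(x)=g(x)-\E g(\N).
\]
We use this equation to define $f_g'$ at every point. Then
\begin{equation}\label{stein}
\|f_g'\|_\infty\le\osc g,\qquad\text{and}\qquad \osc f_g'\le1\ \text{ if }g=\mathbf 1_{(-\infty,z]}.
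\end{equation}
The second bound is part of \cite[Lemma 2.3]{CGS}. For the first, let $x\ge0$ and $\lambda:=x(1-\Phi(x))/\varphi(x)\in[0,1]$. Then $f_g'(x)=\lambda\,\E[g(\N)\mid\N>x]+(1-\lambda)\E g(\N)-g(x)$. The case $x\le0$ is symmetric.

\medskip
The letter $C$ stands for a constant that does not depend on $T$ and may vary between occurrences. A ratio is defined arbitrarily where its denominator vanishes.

\section{Main result}\label{main}

We keep the assumptions of \cite{EA}. Fix an integer $q\ge1$ and constants $\rho,\sigma>0$.

\medskip
\noindent\textbf{Assumption} $(\mathcal A_1)$: For all $T>0$, $G_T-\E G_T=V_T+R_T/\sqrt T$ with $V_T,R_T\in\HC_q$. As $T\to\infty$,
\[
\frac{\E G_T}{\rho\sqrt T}\to1,\qquad \operatorname{Var}G_T\to\sigma^2,\qquad \frac{\|R_T\|}{\sqrt T}\to0.
\]

\noindent\textbf{Assumption} $(\mathcal A_2)$: For all $T>0$, $A_T\in\HC_q$ and $a_T\in\mathbb R$. As $T\to\infty$, we have $(\|A_T\|+|a_T|)/\sqrt T\to0$.

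\medskip
The limits in these assumptions say that
\[
\delta_T:=\Big|\frac{\E G_T}{\rho\sqrt T}-1\Big|+\big|\operatorname{Var}G_T-\sigma^2\big|+\frac{\|R_T\|+\|A_T\|+|a_T|}{\sqrt T}
\]
tends to zero. This is the quantity $r_T$ without the factor $T^{1/4}$.

\begin{theorem}\label{thm}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$, and let $Q_T$ be given by \eqref{Q}. There is a constant $C$, depending only on $q$ and $\sigma$, such that for all $T>0$,
\begin{equation}\label{bound}
\dK(Q_T,\N)\le\frac1{15}\Big|\kappa_3\Big(\frac{V_T}\sigma\Big)\Big|+\frac{\sqrt{q-1}}3\,\kappa_4\Big(\frac{V_T}\sigma\Big)+\frac{\sigma}{\rho\sqrt T}+C\delta_T .
\end{equation}
\end{theorem}

\begin{remark}\label{compare}
If $T\le\sigma^2/\rho^2$, the third term in \eqref{bound} is at least $1$. Otherwise $\delta_T\le Cr_T$. Hence Theorem \ref{thm} implies the corrected form of \eqref{EA},
\[
\dK(Q_T,\N)\le c_qM_T+Cr_T+\frac{\sigma}{\rho\sqrt T},\qquad T>0,
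\]
with $c_q=\frac1{15}+\frac13\sqrt{q-1}$. For odd $q$ the third cumulant vanishes, and one may take $c_q=\frac13\sqrt{q-1}$. Thus $c_q<1$ for $q\le9$.
\end{remark}

The proof uses two lemmas. The first one holds for arbitrary random variables.

\begin{lemma}\label{ratio}
Let $Y,Z$ be random variables, $\varepsilon>0$ and $0\le\eta\le\frac12$. Then
\[
\dK\Big(\frac YZ,\N\Big)\le\dK(Y,\N)+\PP\{|Z-\varepsilon Y-1|>\eta\}+\PP\{Z\le0\}+\eta+\frac\varepsilon3 .
\]
\end{lemma}

\begin{proof}
Let $\beta$ be the sum of the first three terms on the right. Take $z<1/\varepsilon$ and put $y:=z/(1-\varepsilon z)$. On $\{Z>0\}$,
\[
Y/Z\le z\iff Y\le y\,(Z-\varepsilon Y).
\]
Consequently,
\begin{equation}\label{sandwich}
\Phi(y-\eta|y|)-\beta\le\PP\{Y/Z\le z\}\le\Phi(y+\eta|y|)+\beta .
\end{equation}
The mean value theorem, applied to $\Phi$ and to $t\mapsto\Phi(z/(1-tz))$ on $[0,\varepsilon]$, gives
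\begin{equation}\label{mvt}
|\Phi(y\pm\eta|y|)-\Phi(y)|\le\eta|y|\varphi(y/2)\le\eta,
\qquad
|\Phi(y)-\Phi(z)|\le\varepsilon\sup_xx^2\varphi(x)\le\frac\varepsilon3 .
\end{equation}
This settles the levels $z<1/\varepsilon$. Letting $z\uparrow1/\varepsilon$ in \eqref{sandwich} and \eqref{mvt}, so that $y\to\infty$, we see that both distribution functions lie in $[1-\beta-\varepsilon/3,1]$ at the remaining levels.
\end{proof}

\begin{lemma}\label{chaos}
Let $F\in\HC_q$ with $\E F^2=1$. Then $\kappa_4(F)\ge0$ and, for all $z\in\mathbb R$,
\[
\Big|\PP\{F\le z\}-\Phi(z)-\frac{\kappa_3(F)}6(1-z^2)\varphi(z)\Big|\le\frac{\sqrt{q-1}}3\,\kappa_4(F).
\]
In particular, $\dK(F,\N)\le\frac1{15}|\kappa_3(F)|+\frac13\sqrt{q-1}\,\kappa_4(F)$.
\end{lemma}

\begin{proof}
For $q=1$ the variable $F$ is standard normal, so let $q\ge2$. Write $\kappa_i:=\kappa_i(F)$ and
\[
S:=-\frac1qL,\qquad U:=\frac1q\|DF\|_{\HC}^2-1,\qquad \Lambda\psi(x):=x\psi'(x)-\psi''(x).
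\]
Let $J\in\mathcal P$, and let $\psi$ be a polynomial or have a Lipschitz derivative. Since $SF=F$, formula \eqref{ibp} gives $\E[F\psi'(F)J]=\E[\psi''(F)(1+U)J]+\frac1q\E\langle D\psi(F),DJ\rangle_{\HC}$. By \eqref{ibp} again,
\begin{equation}\label{key}
\E[(\Lambda\psi)(F)\,J]=\E[\psi''(F)\,UJ]+\E[\psi(F)\,SJ].
\end{equation}

\emph{Step 1: the size of $S^kU$.} Use \eqref{key} with $\psi=x^2-1$ and arbitrary $J$, and then with $\psi=x^3,\,x^4$ and $J=1$. This yields
\begin{equation}\label{U}
U=\Big(1-\frac S2\Big)(F^2-1),\qquad \E[FU]=\frac{\kappa_3}2,\qquad \E[F^2U]=\frac{\kappa_4}3 .
\end{equation}
Write $F^2-1=\sum_{j=1}^qK_j$ with $K_j\in\HC_{2j}$. The operator $S/2$ multiplies $K_j$ by $b_j:=j/q$, so
\[
U=\sum_{j=1}^{q-1}(1-b_j)K_j,\qquad \frac{\kappa_4}3=\sum_{j=1}^{q-1}(1-b_j)\|K_j\|^2\ge0 .
\]
In these sums, both $b_j$ and $1-b_j$ are at most $\theta:=1-1/q$. Hence $\|U\|^2\le\theta\kappa_4/3$ and
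\[
\sum_{k\ge0}\theta^{-k}\|(S/2)^kU\|^2\le\sum_{j=1}^{q-1}(1-b_j)^2\|K_j\|^2\sum_{k\ge0}b_j^k=\frac{\kappa_4}3 .
\]
Since $\sum_{k\ge0}\theta^k=q$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{series}
\|U\|\sum_{k\ge0}2^{-k}\|S^kU\|\le\frac{\sqrt{q-1}}3\,\kappa_4 .
\end{equation}

\emph{Step 2: inverting $\Lambda$ gains a factor $2$.} Let $\mathcal C$ be the space of functions $\psi$ with a Lipschitz derivative and $\E\psi(\N)=\E\psi'(\N)=0$. By Taylor's formula, these two conditions imply $|\psi(0)|\le\frac12\|\psi''\|_\infty$ and $|\psi'(0)|\le\|\psi''\|_\infty$. Therefore
\begin{equation}\label{growth}
|\psi(x)|\le(1+x^2)\|\psi''\|_\infty,\qquad|\psi'(x)|\le(1+|x|)\|\psi''\|_\infty .
\end{equation}
The semigroup $P_t\psi(x):=\E\psi(e^{-t}x+\sqrt{1-e^{-2t}}\,\N)$ preserves $\mathcal C$. It satisfies $\partial_tP_t\psi=-\Lambda P_t\psi$ and $\|(P_t\psi)''\|_\infty\le e^{-2t}\|\psi''\|_\infty$ for $t>0$. By \eqref{growth}, the integral $\widetilde\psi:=\int_0^\infty P_t\psi\,dt$ converges and can be differentiated twice under the integral sign. Thus
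\begin{equation}\label{half}
\widetilde\psi\in\mathcal C,\qquad\Lambda\widetilde\psi=\psi,\qquad\|\widetilde\psi''\|_\infty\le\tfrac12\|\psi''\|_\infty .
\end{equation}

\emph{Step 3: iteration.} Let $h:=\mathbf 1_{(-\infty,z]}$ and $g:=f_h'$. Formula \eqref{key} with $\psi'=f_h$ and $J=1$ reads $\PP\{F\le z\}-\Phi(z)=\E[g(F)U]$. By Gaussian integration by parts,
\[
c:=\E[\N g(\N)]=\E[H_2(\N)f_h(\N)]=\tfrac13\E[H_3(\N)h(\N)]=\tfrac13(1-z^2)\varphi(z).
\]
Let $\psi_0$ be the primitive of $f_g-c$ with $\E\psi_0(\N)=0$. Then $\Lambda\psi_0(x)=g(x)-\E g(\N)-cx$, so that $\E\psi_0'(\N)=\E[\N\,\Lambda\psi_0(\N)]=0$. Moreover $\|\psi_0''\|_\infty\le\osc g\le1$ by \eqref{stein}. Hence $\psi_0\in\mathcal C$, and \eqref{half} provides $\psi_1,\psi_2,\ldots\in\mathcal C$ with $\Lambda\psi_{k+1}=\psi_k$ and $\|\psi_k''\|_\infty\le2^{-k}$.

Put $u_k:=\E[(\Lambda\psi_k)(F)\,S^kU]$. By \eqref{U} and $\E U=0$,
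\[
u_0=\PP\{F\le z\}-\Phi(z)-c\,\kappa_3/2 .
\]
By \eqref{key} with $\psi=\psi_k$ and $J=S^kU$,
\[
|u_k-u_{k+1}|=\big|\E[\psi_k''(F)\,U\,S^kU]\big|\le2^{-k}\|U\|\,\|S^kU\| .
\]
Finally, $|u_{k+1}|\le2^{-k}\|1+F^2\|\,\|S^{k+1}U\|\to0$ by \eqref{growth} and Step 1. So $|u_0|$ is at most the left-hand side of \eqref{series}, which proves the expansion. The last assertion follows from $|1-z^2|\varphi(z)\le\varphi(0)<2/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We drop the index $T$ and set
\begin{equation}\label{notation}
\varepsilon:=\frac\sigma{\rho\sqrt T},\quad m:=\frac{\E G}{\rho\sqrt T},\quad X:=\frac{G-\E G}\sigma,\quad Y:=X+\frac{A+a}{\sqrt T},\quad Z:=m+\varepsilon X.
\end{equation}
Then $Q=Y/Z$, $|m-1|\le\delta$, $\|X-Y\|\le\delta$ and $|\|X\|-1|\le\delta/\sigma^2$. Since $\dK\le1$ and all terms in \eqref{bound} are nonnegative, we may assume that $\varepsilon\le1$ and $(1+\sigma^{-2})\delta\le\frac13$.

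Apply Lemma \ref{ratio} with $\eta:=\delta+\varepsilon/6$. We have $Z-\varepsilon Y-1=(m-1)+\varepsilon(X-Y)$, so Markov's inequality gives
\[
\PP\{|Z-\varepsilon Y-1|>\eta\}\le\PP\{|X-Y|>\tfrac16\}\le6\delta .
\]
Since $X$ is centered, its negative part has mean $\frac12\E|X|$. Hence $\PP\{Z\le0\}\le\varepsilon\|X\|/(2m)\le\varepsilon/2+C\delta$. Altogether,
\begin{equation}\label{reduction}
\dK(Q,\N)\le\dK(Y,\N)+\varepsilon+C\delta .
\end{equation}

Now write $Y=\mu+sF$, where $\mu=a/\sqrt T$, $s=\|Y-\mu\|$, and $F\in\HC_q$ has unit variance. Then $|\mu|\le\delta$, $|s-1|\le(1+\sigma^{-2})\delta\le\frac13$ and $\|F-V/\sigma\|\le C\delta$. Using $\varphi\le1$ and the first estimate in \eqref{mvt},
\[
\dK(Y,\N)\le\dK(F,\N)+\dK(\mu+s\N,\N)\le\dK(F,\N)+|\mu|+|s-1| .
\]
By the Lipschitz property of the cumulants, $|\kappa_i(F)-\kappa_i(V/\sigma)|\le C\delta$ for $i=3,4$. Lemma \ref{chaos} and \eqref{reduction} now give \eqref{bound}.
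\end{proof}

\begin{remark}\label{factor}
For $q\ge10$, we do not know whether $c_q$ can always be replaced by $1$. At the price of quoting a finer result, this can be done when $M_T\to0$, which is the only case where the bound provides a rate. By \cite[Section 1.1]{CCL}, if $F_n\in\HC_q$ have unit variance and converge in law to $\N$, then the density of $F_n$ equals $(1+\frac16\kappa_3(F_n)H_3+\frac1{24}\kappa_4(F_n)H_4)\varphi$, up to an error whose $L^1$ norm is $o(\max(|\kappa_3(F_n)|,\kappa_4(F_n)))$. So $\dK(F_n,\N)\le\max(|\kappa_3(F_n)|,\kappa_4(F_n))$ for large $n$. Using this in the last line of the proof above gives $\dK(Q_T,\N)\le M_T+Cr_T+C/\sqrt T$ for large $T$, and hence for all $T>0$ with $C$ depending on the processes. We do not use \cite{CCL} anywhere else.
\end{remark}

\section{Applications}\label{appl}

We now use the results of Section \ref{main} to examine when the term $\sigma/(\rho\sqrt T)$ can be removed. We keep the notation \eqref{notation}.

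\subsection{Positive denominators in the second chaos}

For the Ornstein-Uhlenbeck estimators studied in \cite[Section 4]{EA}, the variable $G_T$ is a sum of squares of jointly Gaussian centered variables. In this situation the third cumulant absorbs the additional term.

\begin{theorem}
Assume $(\mathcal A_1)$ and $(\mathcal A_2)$ with $q=2$, and suppose that $G_T>0$ almost surely for every $T$. Then \eqref{EA} holds for all $T>0$, with $C$ depending only on $\rho$ and $\sigma$.
\end{theorem}

\begin{proof}
We may assume that $r_T$ is smaller than a constant depending on $\rho$ and $\sigma$. Diagonalize $X=\sum_i\lambda_i(\N_i^2-1)$, with independent standard normal $\N_i$; see \cite[Section 2.7.4]{NPbook}. Since $X>-m/\varepsilon$, conditioning on $\N_1,\dots,\N_n$ shows that each partial sum is at least $-m/\varepsilon$ almost surely. This forces $\lambda_i\ge0$ and $\sum_i\lambda_i\le m/\varepsilon$. By the Cauchy-Schwarz inequality,
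\[
\|X\|^4=4\Big(\sum_i\lambda_i^2\Big)^2\le4\sum_i\lambda_i\sum_i\lambda_i^3\le\frac m{2\varepsilon}\,\kappa_3(X),
\]
because $\kappa_3(X)=8\sum_i\lambda_i^3$. As $|\|X\|-1|+\|X-V_T/\sigma\|\le Cr_T$, we deduce
\begin{equation}\label{absorb}
\varepsilon/m\le\tfrac12M_T+Cr_T .
\end{equation}

If $\varepsilon\ge2$, then $T$ is bounded above, so $m/\varepsilon\le\frac12+\frac\rho\sigma\sqrt T|m-1|\le\frac12+Cr_T\le1$. By \eqref{absorb}, the right-hand side of \eqref{EA} is then at least $1$.

If $\varepsilon<2$, then $T$ is bounded below, so $\delta_T\le Cr_T$, and \eqref{absorb} gives $\varepsilon\le\frac12M_T+Cr_T$. The result follows from Theorem \ref{thm}, since $\frac1{15}+\frac13+\frac12<1$.
\end{proof}

\subsection{Necessity of the additional term}\label{necessary}

Let $\sigma=1$, $R_T=A_T=a_T=0$ and, for $T\ge1$, let $G_T=\rho\sqrt T+V_T$ with $\|V_T\|=1$. Then $r_T=0$ for $T\ge1$. For $T<1$, put $G_T=G_1$. Suppose that $M_T=O(1/T)$. When $\varepsilon<1$ and $T\ge1$, Lemma \ref{chaos} gives
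\[
\PP\{Q_T\le1\}=\PP\Big\{-\frac1\varepsilon<V_T\le\frac1{1-\varepsilon}\Big\}=\Phi(1)+\frac{\varphi(1)}{\rho\sqrt T}+O\Big(\frac1T\Big).
\]
So \eqref{EA} fails, whatever constant is placed in front of $M_T$. The simplest instance is $q=1$ and $V_T=\N$, for which the right-hand side of \eqref{EA} is zero.

There is also an instance with $G_T>0$, in the fourth chaos. Let $\xi,\zeta$ be independent standard Gaussian vectors in $\mathbb R^d$, and put
\[
W_t:=\sum_{i\ne j}\big(H_2(\xi_i)H_2(\zeta_j)-\xi_i\zeta_i\xi_j\zeta_j\big)+t\sum_i\big(H_4(\xi_i)+H_4(\zeta_i)\big)\in\HC_4 .
\]
For $t>0$ this polynomial is bounded below, because its leading part $|\xi|^2|\zeta|^2-\langle\xi,\zeta\rangle^2+t\sum_i(\xi_i^4+\zeta_i^4)$ is positive outside the origin. Moreover,
\[
W_0=\sum_iH_2(\xi_i)\sum_jH_2(\zeta_j)-\Big(\sum_i\xi_i\zeta_i\Big)^2+\sum_i(\xi_i^2+\zeta_i^2-1).
\]
As $d\to\infty$, the variable $W_0/d$ is thus bounded in $L^2(\Omega)$ and converges in law to $2\N_1\N_2-(\N_3^2-1)$, whose third moment is $-8$. By hypercontractivity the third moments converge, so we can fix $d$ with $\E W_0^3<0$. Since $\E H_4(\N)^3>0$, we have $\E W_t^3>0$ for large $t$, and hence $\E W_t^3=0$ for some $t>0$.

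Let $W^{(1)},W^{(2)},\dots$ be independent copies of $W_t/\|W_t\|$ for this $t$, and choose $\rho$ with $W^{(1)}>-\rho$. For $T\ge1$, set $n:=\lfloor T\rfloor$ and $V_T:=n^{-1/2}\sum_{i\le n}W^{(i)}$. Then $G_T>0$, $\kappa_3(V_T)=0$ and $\kappa_4(V_T)=O(1/T)$, as required.

\end{document}
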